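# Averaging Noisy Spatio-temporal Signals with Soft Alignments: A Sharp Temperature Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft-DTW barycenters, with a Euclidean or an optimal transport cost between frames, are used to extract a template from noisy, unsynchronized recordings. We determine when they succeed. For a general cost, we reduce the question to an inequality on a single frame. If it holds strictly, all near-minimizers converge to an explicit template. If it is violated, they all oscillate, however many recordings are averaged. For Gaussian noise of variance $\sigma^2$, acting on vectors or on the positions of measures in $\mathbb R^d$, this gives a sharp critical temperature $\beta_c$. It is about $2.72\sigma^2$ for $d=1$ and is asymptotic to $d\sigma^2/\log3$ for large $d$. Above $\beta_c$ the barycenter is consistent at a fixed noise level, without presmoothing. For well-separated events under large time warps, we also identify exactly how the barycenter averages durations.

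## 1 Introduction

Recordings are averaged so that noise cancels and the common signal remains. Unsynchronized recordings must be aligned first, and an alignment can fit the noise as well as the signal. Janati, Cuturi and Gramfort (2022) average time series of measures $y^1,\dots,y^N$ by solving

$$\min_{x\in\mathcal X^T}\ \frac1N\sum_{n=1}^N \mathrm{sdtw}_\beta(x,y^n),\tag{1}$$

where $\mathrm{sdtw}_\beta$ is Soft-DTW at temperature $\beta$ (Cuturi and Blondel, 2017) and frames are compared by a debiased optimal transport (OT) cost. Their goal is a representative template, and they choose $\beta$ by a heuristic for noiseless time shifts. We ask whether (1) recovers the template from noisy data, and for which $\beta$.

**Related work.** The case $\beta=0$ is the objective of DTW barycenter averaging (Petitjean et al., 2011). Existing theory for $\beta>0$ mostly concerns two given series: sensitivity to shifts (Janati et al., 2020, 2022) and the sign of debiased losses (Blondel et al., 2021; Cho and Jang, 2026).

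In curve registration, consistency is known after presmoothing (Wang and Gasser, 1997; Bigot and Charlier, 2011), or for noise that is constant in time (Kurtek et al., 2011). Without smoothing, Fréchet means modulo an isometric group action are typically inconsistent (Devilliers et al., 2017). Soft clustering of Gaussian data has the critical temperature $2\sigma^2$ (Rose et al., 1990), but it has no chronological constraint. We know of no earlier consistency theorem or noise threshold for (1).

**Challenges and contributions.** Problem (1) is not convex, its dimension grows with $T$, and the number of alignments is exponential. A consistency proof must exclude every oscillating pattern that could profit from the noise.

- We prove a growth bound for weighted Delannoy numbers that controls all such patterns at once (Proposition 1), and a converse (Proposition 3).
- We deduce a single-frame criterion for recovery, necessary and sufficient up to equality (Theorem 4). The setting includes the debiased unbalanced OT cost of Janati et al. (2022).
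- We solve the criterion for Gaussian noise and obtain the critical temperature in every dimension (Theorem 6).
- For well-separated events under warps of order $T$, we find the limit of the barycenter (Theorem 8).

The criterion has the form of the gradient condition for mixture likelihoods (Lindsay, 1983), also known as the central condition (van Erven et al., 2015). We view alignments as directed polymers (Hwa and Lässig, 1996), and borrow annealed bounds and rare-stretch constructions from that field (Giacomin, 2007).

**Structure.** Section 2 estimates Soft-DTW against a noisy series. Section 3 proves the general criterion. Section 4 treats Gaussian noise and large warps.

**Notation.** We write $[T]=\{1,\dots,T\}$, $|x|$ for the length of a series, $x_I$ for its restriction to $I$, and $m^M$ for $M$ copies of the frame $m$. Limits are taken as $T\to\infty$, and "w.h.p." means with probability tending to one. Constants $C,c>0$ may change from line to line.

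Let $\mathrm{TV}(x)=\sum_i\min\{1,\mathrm{dist}(x_i,x_{i+1})\}$. As in Vlachos et al. (2002), we compare series through common subsequences. We define $\mathrm{err}(x,z)$ as the infimum of the $\eta$ such that deleting at most $\eta T$ frames from each series leaves two series that agree frame by frame within distance $\eta$. For $|x|=T$,

$$\mathrm{TV}(x)\le \mathrm{TV}(z)+4T\,\mathrm{err}(x,z).\tag{2}$$

## 2 Soft-DTW and weighted Delannoy numbers

### 2.1 Background

**Alignments.** An alignment of $x_1,\dots,x_M$ (the columns) with $y_1,\dots,y_L$ (the rows) is a path from $(1,1)$ to $(M,L)$. Its steps are horizontal $(1,0)$, vertical $(0,1)$ or diagonal $(1,1)$. The number of alignments is the Delannoy number $D_{M,L}\le3^{M+L}$. For a cost $\Delta\ge0$, put $k=e^{-\Delta/\beta}$ and

$$Z(x,y)=\sum_{A}\prod_{(i,j)\in A}k(x_i,y_j),\qquad \mathrm{sdtw}_\beta=-\beta\log Z .$$

Dividing $\Delta$ by $\beta$, we take $\beta=1$ in Sections 2 and 3.

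If two cost matrices satisfy $\Delta'\le(1+h)\Delta+h$, Jensen's inequality over the $D_{M,L}$ paths gives

$$\log Z'\ge(1+h)\log Z-3h(M+L).\tag{3}$$

Alignments can also be *glued*. Given rectangles that are disjoint and increasing in both coordinates, a fixed set of cells completes any choice of their alignments to a full alignment. The size of this set is at most the number of uncovered rows and columns.

**Observations.** Frames belong to a metric space $\mathcal X$ whose closed balls $\mathcal X_R$, centered at a fixed frame, are compact. States belong to a compact metric space $\Theta$. An observation of $\theta$ is $y=\Psi(\theta,\xi)$, where $\xi$ is a noise variable, and $\mathbb E_\theta$ is the corresponding expectation. We assume:

- **(A1)** $\mathbb E\sup_{m\in\mathcal X_R,\theta}\Delta(m,\Psi(\theta,\xi))^2<\infty$ for every $R$.
- **(A2)** For all $R,h>0$ there is $\delta>0$ such that $\Delta(m',\Psi(\theta',\xi))\le(1+h)\Delta(m,\Psi(\theta,\xi))+h$ whenever $m,m'\in\mathcal X_R$ are $\delta$-close and $\theta,\theta'$ are $\delta$-close.
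- **(A3)** $\Delta_R(\xi):=\min\{R,\inf_{m\notin\mathcal X_R,\theta}\Delta(m,\Psi(\theta,\xi))\}\to\infty$ as $R\to\infty$.

These hold if $\mathcal X$ and the noise space are compact and $\Delta,\Psi$ are continuous. They therefore cover the debiased unbalanced OT cost on measures of bounded mass on a finite grid, with noise in both position and mass.

**Constant series.** For $0<s<1$, let $p=s/(1+s)$ and

$$g_s(m,y)=\frac{(1+s)\,k(m,y)}{1-s\,k(m,y)},\qquad v_s(m,y)=p+\frac{s\,k(m,y)}{1-s\,k(m,y)}=\frac{\partial\log g_s}{\partial\log s}.$$

An alignment is determined by the number $\ell_j\ge0$ of horizontal steps in each row $j$, and by the indicators $e_j$ that row $j<L$ is left diagonally. Make these variables independent, with $\ell_j$ geometric of ratio $s\,k(m,y_j)$ and $e_j$ Bernoulli$(p)$. Comparing weights path by path gives

$$s^MZ(m^M,y)=p\prod_{j=1}^Lg_s(m,y_j)\cdot\mathbb P\Big(\sum_{j\le L}\ell_j+\sum_{j<L}e_j=M-1\ \Big|\ y\Big).\tag{4}$$

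Thus $v_s$ is a speed: the mean number of columns advanced per row.

### 2.2 An upper bound for arbitrary series

**Proposition 1.** *Let $q$ be a finite measure on observations and let $x\in\mathcal X^M$. If $r_1,\dots,r_M\in(0,1)$ satisfy $\int g_{r_i}(x_i,y)\,dq(y)\le1$ for every $i$, then*

$$\sum_{L\ge1}\int Z(x,y)\,dq^{\otimes L}(y)\le\prod_{i=1}^Mr_i^{-1}.$$

Take $k\equiv1$, and let $r_i$ and the mass of $q$ equal $\sqrt2-1$. We recover $D_{M,L}\le(1+\sqrt2)^{M+L}$, the growth rate used by Janati et al. (2020, 2022).

*Proof.* Write $k_i=k(x_i,\cdot)$ and

$$A_i(y)=\sum_{L\ge1}\int Z\big(x_{[i]},(y_1,\dots,y_{L-1},y)\big)\,dq^{\otimes(L-1)},\qquad a_i=\int A_i\,dq .$$

With the conventions $A_0=0$ and $a_0=1$, the Soft-DTW recursion reads

$$A_i=k_i\,(A_{i-1}+a_{i-1}+a_i).$$

Since $\int k_i\,dq\le1/(1+r_i)<1$, truncating the sum over $L$ shows inductively that $A_i/k_i$ is bounded. Let $E_i=\int A_i^2\,dq+a_i^2$. Multiplying the recursion by $A_i/k_i$ and integrating gives

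$$\int\frac{A_i^2}{k_i}\,dq-a_i^2=\int A_iA_{i-1}\,dq+a_ia_{i-1}\le\sqrt{E_iE_{i-1}}.$$

By Cauchy–Schwarz and the hypothesis,

$$(1+r_i)\,a_i^2\le\int A_i^2\Big(\frac1{k_i}-r_i\Big)dq\cdot\int g_{r_i}(x_i,\cdot)\,dq\le\int A_i^2\Big(\frac1{k_i}-r_i\Big)dq .$$

This rearranges to $r_iE_i\le\int A_i^2/k_i\,dq-a_i^2$. Hence $\sqrt{E_i}\le\sqrt{E_{i-1}}/r_i$. Since $E_0=1$, we get $a_M\le\sqrt{E_M}\le\prod_i r_i^{-1}$. ∎

### 2.3 Lower bounds

Fix $s\in(0,1)$ and a continuous map $\theta\mapsto m_\theta\in\mathcal X$. Define

$$\lambda_\theta=\mathbb E_\theta\log g_s(m_\theta,y),\qquad v_\theta=\mathbb E_\theta v_s(m_\theta,y),$$

$$H_\theta(m,r)=\mathbb E_\theta\frac{g_r(m,y)}{g_s(m_\theta,y)},\qquad G_\theta(m)=H_\theta(m,s).$$

Both $\lambda_\theta$ and $v_\theta\ge p$ are continuous in $\theta$. When $y_j$ is an observation of $\theta_j$, we normalize

$$W(x,y)=s^{|x|}Z(x,y)\Big/\prod_jg_s(m_{\theta_j},y_j).$$

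This is supermultiplicative under concatenation. In the rest of this section, the $y_j$ are independent observations of a single state $\theta$.

**Lemma 2.** *There is $C_0$ such that, for all large integers $\nu$ and all $\theta$,*

$$\mathbb E\min\log W\big(m_\theta^M,(y_{j_1+1},\dots,y_{j_2})\big)\ge-\log\nu-C_0,$$

*where the minimum is over $0\le j_1\le2\nu$, $\ \nu^2\le j_2\le\nu^2+\nu$ and $|M-v_\theta\nu^2|\le\nu+1$.*

*Proof.* By (4), $W=p\,\mathbb P(X+X'=M-1\mid y)$, where $X=\sum\ell_j$ and $X'=\sum e_j$. Let

$$U=\nu^{-1}\Big|\sum_{j\le\nu^2}\big(v_s(m_\theta,y_j)-v_\theta\big)\Big|.$$

The summands are bounded, so $\mathbb EU^2\le C$, and the conditional mean of $X+X'$ is within $(U+C)\nu$ of $M-1$.

With conditional probability at least $1/2$, $X$ is within $C\nu$ of its conditional mean. The value then required of the binomial variable $X'$ is within $(U+C)\nu$ of its mean. If $U\le c\nu$, Stirling's formula gives this value a probability at least $\nu^{-1}e^{-C(1+U^2)}$, uniformly in $j_1,j_2,M$.

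By Hoeffding's inequality, the event $U>c\nu$ has probability at most $2e^{-c'\nu^2}$. Keeping a single path bounds the minimum below by $-C\nu^2\big(1+\sum_{j\le\nu^2+\nu}\Delta(m_\theta,y_j)\big)$, whose $L^2$ norm is $O(\nu^4)$. So this event contributes $o(1)$. ∎

The next result shows that if $G_\theta(m)>1$, short bursts of $m$ improve the fit. Each burst can slide along the rows until it meets noise that resembles it.

**Proposition 3.** *Suppose $G_{\theta_*}(m)>1$. There are a neighborhood $\mathcal U$ of $\theta_*$ and an integer $\nu$ such that, for all large multiples $L$ of $\nu^2$ and all $\theta\in\mathcal U$, some deterministic $x\in\{m,m_\theta\}^{\lfloor v_\theta L\rfloor}$ satisfies*

$$\mathbb E\log W(x,y_{[L]})\ge L/(2\nu^2).$$

*Proof.* Work first at $\theta_*$. By monotone convergence, $H_{\theta_*}(m,r)>1$ for some $r<s$. Summing (4) at the parameter $r$ gives

$$\sum_{K\ge1}(r/s)^K\,\mathbb EW(m^K,y_{[L_0]})=\frac r{1+r}H_{\theta_*}(m,r)^{L_0}.$$

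The right side is unbounded in $L_0$. We can therefore fix $K,L_0$ with $\mathbb EW(m^K,y_{[L_0]})>e^{C_0+2}$. Let

$$V_\nu=\frac1\nu\sum_{i=0}^{\nu-1}W(m^K,y_{i+[L_0]}).$$

By the ergodic theorem, $V_\nu\to\mathbb EW(m^K,y_{[L_0]})$ almost surely. By concavity, $\log V_\nu$ dominates the average of the integrable variables $\log W(m^K,y_{i+[L_0]})$. Fatou's lemma applied to the difference gives $\mathbb E\log V_\nu>C_0+1$ for some large $\nu\ge K+L_0$. By dominated convergence, this persists for $\theta$ in a neighborhood $\mathcal U$ of $\theta_*$.

Write $L=P\nu^2$. Let $x$ equal $m$ on the intervals $\lfloor v_\theta l\nu^2\rfloor+[K]$ for $1\le l<P$, and $m_\theta$ elsewhere. For offsets $0\le i_l<\nu$, align burst $l$ with the rows $l\nu^2+i_l+[L_0]$, and align the $P$ constant stretches with the remaining rows. Different offsets give disjoint sets of paths.

Bound each constant stretch below by the minimum in Lemma 2. The sum over offsets then factorizes, and

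$$\mathbb E\log W\ge-P(\log\nu+C_0)+(P-1)(\log\nu+C_0+1)\ge P/2$$

for large $P$. ∎

## 3 Soft-DTW barycenters for a general cost

### 3.1 A single-frame criterion

A *design* specifies, for each $T$, states $\theta_1,\dots,\theta_T$ and nondecreasing warps $\varphi_1,\dots,\varphi_N:[T]\to[T]$. The recordings are

$$y^n_j=\Psi(\theta_{\varphi_n(j)},\xi^n_j),$$

with i.i.d. noise variables $\xi^n_j$. Let $u_n=T-|\varphi_n([T])|$ count the time points skipped by recording $n$. The design is *admissible* if

$$N\to\infty,\qquad \mathrm{TV}(\theta)=o(T),\qquad \frac1N\sum_nu_n=o(T).$$

No relation between $N$ and $T$ is required. Shifts may be as long as the features of the signal, or longer. For example, take a square wave with half-period $\lceil\sqrt T\rceil$ and shift half of the recordings by that amount. This design is admissible, and its pointwise mean erases the signal.

A *near-barycenter* is a random series $\hat x$ whose loss (1) is within $o_P(T)$ of the infimum. Exact minimizers are included.

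We call $(s,m_\cdot)$ a *calibration* if $m_\theta$ maximizes $m\mapsto\mathbb E_\theta\log g_s(m,y)$ for every $\theta$, and $\sum_jv_{\theta_j}=T+o(T)$. Its *template* $z$ repeats each $m_{\theta_j}$ exactly

$$\Big\lfloor\sum_{i\le j}v_{\theta_i}\Big\rfloor-\Big\lfloor\sum_{i<j}v_{\theta_i}\Big\rfloor$$

times. A state is *recurrent* if each of its neighborhoods contains a fraction of the $\theta_j$ that is bounded away from zero.

**Theorem 4.** *Assume (A1)–(A3), and consider an admissible design with a calibration.*

*(a) Suppose that $\mathbb E\sup_\theta1/k(m_\theta,\Psi(\theta,\xi))<\infty$, and that $G_\theta(m)<1$ for all $\theta$ and all $m\ne m_\theta$. Then every near-barycenter satisfies $\mathrm{err}(\hat x,z)\to0$ in probability.*

*(b) Suppose that $G_{\theta_*}(m)>1$ for some frame $m$ and some recurrent state $\theta_*$. Then there is $c>0$ such that every near-barycenter satisfies $\mathrm{TV}(\hat x)\ge cT$ w.h.p.*

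In case (b), (2) shows that $\hat x$ stays away from every time change of the template. In case (a), each limiting frame $m_\theta$ is a Fréchet mean of the observations of $\theta$ for the cost $\log(e^{\Delta/\beta}-s)$. Time is stretched by the factor $v_\theta$, so noise that depends on the state can bias latencies.

### 3.2 Proof of Theorem 4

Put $\Phi(x)=\frac1N\sum_n\log Z(x,y^n)$ and $F_T=\sum_j\lambda_{\theta_j}-T\log s=O(T)$.

**Blocks.** Choose $\delta_T\to0$ with $\mathrm{TV}(\theta)/\delta_T=o(T)$. Cut $[T]$ greedily into $B=o(T)$ intervals $J_b$ on which the states stay within $\delta_T$ of their first value $\vartheta_b$. The intervals $J^n_b=\varphi_n^{-1}(J_b)$ satisfy

$$\sum_b\big||J_b^n|-|J_b|\big|\le2u_n .$$

Let $\tilde y^n_j=\Psi(\vartheta_b,\xi^n_j)$ for $j\in J^n_b$, and define $\tilde\Phi$ from these data as $\Phi$ is defined from the $y^n$.

**A competitor.** Fix a large square $L$, and cut each $J_b$ into segments of length $L$, discarding the remainder. Give each segment the word $m_{\vartheta_b}^{\lfloor v_{\vartheta_b}L\rfloor}$. In case (b), take $L$ divisible by the $\nu^2$ of Proposition 3, and use the word of that proposition when $\vartheta_b\in\mathcal U$.

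The total length of the words lies between $T-T/L-o(T)$ and $T+o(T)$. Concatenate them, then drop words or pad with a fixed frame, to obtain $x^\circ$ of length $T$.

In recording $n$, align the words of block $b$ with consecutive segments of $J^n_b$ of length $L$, for as long as there is room. On average over $n$, at most $T/L+o(T)$ rows and columns remain uncovered. Gluing, (A1) and Lemma 2 give

$$\mathbb E\tilde\Phi(x^\circ)\ge F_T-CT\,\frac{\log L}L-o(T).$$

In case (b), Proposition 3 and recurrence add $3c_1T$ to the right side, with $c_1>0$ independent of $L$.

Each $\log Z(x^\circ,\tilde y^n)$ has variance $O(T^2)$ and $N\to\infty$. Hence $\tilde\Phi(x^\circ)$ is within $o_P(T)$ of its mean. By (A2) and (3), the lower bound transfers to $\Phi(x^\circ)$. Thus, w.h.p.,

$$\Phi(\hat x)\ge F_T-\varepsilon T\ \text{ for any fixed }\varepsilon>0,\qquad \Phi(\hat x)\ge F_T+2c_1T\ \text{ in case (b)}.\tag{5}$$

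**Rounding.** Given $R$ and $h$, choose $\delta\le1$ such that (A2) holds on $\mathcal X_{R+2}$ at distance $2\delta$. Let $\mathcal A$ consist of a finite $\delta$-net of $\mathcal X_{R+2}$ and an extra symbol $\infty$. Its cost against an observation with noise $\xi$ is $\Delta_R(\xi)$.

Call $x'\in\mathcal A^T$ a *rounding* of $x$ if, for each $i$, one of the following holds:

- $x_i\in\mathcal X_{R+2}$ and $x_i$ is within $2\delta$ of $x'_i$;
- $x_i\notin\mathcal X_R$ and $x_i'=\infty$.

For large $T$, (3) gives

$$\tilde\Phi(x')\ge(1+h)\Phi(x)-6hT.\tag{6}$$

**Proof of (a).** Fix $\eta\in(0,1)$. By (A3) and dominated convergence, choose $R$ such that $G_\theta(\infty)\le1/2$ for all $\theta$. Let $\chi_\theta(m)=1$ if $m=\infty$ or $\mathrm{dist}(m,m_\theta)>\eta$, and $\chi_\theta(m)=0$ otherwise.

We claim that, for every sufficiently small $t>0$,

$$e^{-\varsigma tv_\theta}\,H_\theta\big(m,\ s\,e^{t(\varsigma-\eta+\chi_\theta(m))}\big)\le1\tag{7}$$

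for all $\theta$, all $m\in\mathcal X_{R+2}\cup\{\infty\}$ and both signs $\varsigma=\pm1$.

By dominated convergence, $H$ and $\partial\log H/\partial\log r$ are jointly continuous, and the latter equals $v_\theta$ at $(m_\theta,s)$. Choose $\delta_1\le\eta$ such that this derivative is within $\eta p/2$ of $v_\theta$ when $\mathrm{dist}(m,m_\theta)\le\delta_1$ and $r$ is close to $s$. For such $m$, since $G_\theta(m)\le1$, the logarithm of the left side of (7) is at most $-t\eta v_\theta+t\eta p\le0$.

For all other $m$, compactness bounds $G_\theta(m)$ away from $1$, and (7) follows from uniform continuity. This proves the claim.

Fix such a $t$. Apply Proposition 1, with $q$ the law of an observation of $\theta$ weighted by $e^{-\varsigma tv_\theta}/g_s(m_\theta,\cdot)$, and take the better sign. For $x\in\mathcal A^M$ and $L$ independent observations of $\theta$, we obtain

$$\mathbb EW(x,y)\le\exp\Big(-t\Big[\,|M-v_\theta L|+\sum_i\chi_\theta(x_i)-\eta M\Big]\Big).\tag{8}$$

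An alignment of $x\in\mathcal A^T$ with $\tilde y^n$ assigns a column interval $I_b$ to each $J_b^n$, with $I_b$ empty when $J^n_b$ is. These intervals cover $[T]$ in order, and successive nonempty ones are adjacent or share one index. There are at most $2^B\binom{T+B}B=e^{o(T)}$ such families, and

$$W(x,\tilde y^n)\le s^{-B}\sum_{(I_b)}\prod_bW(x_{I_b},\tilde y^n_{J^n_b}).$$

Minimizing over all ordered covers of this kind, with empty intervals allowed, define

$$Q(x)=\min_{(I_b)}\sum_b\Big(\big||I_b|-v_{\vartheta_b}|J_b|\big|+\sum_{i\in I_b}\chi_{\vartheta_b}(x_i)\Big).$$

Blocks and recordings are independent, so (8) yields

$$\mathbb E\prod_nW(x,\tilde y^n)\le\exp\big(N[-tQ(x)+t\eta T+o(T)]\big).$$

If $Q(x)\ge3\eta T$, Markov's inequality bounds the probability that $\frac1N\sum_n\log W(x,\tilde y^n)\ge-t\eta T$ by $e^{-t\eta NT+o(NT)}$. Since $N\to\infty$, this survives a union bound over $\mathcal A^T$. Moreover,

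$$\frac1N\sum_n\log W(x,\tilde y^n)=\tilde\Phi(x)-F_T+o_P(T),$$

with an error that does not depend on $x$.

Choose $h$ and $\varepsilon$ small compared with $t\eta$, and $\delta\le\eta/2$. Then (5) and (6) show that, w.h.p., a rounding $x'$ of $\hat x$ has $Q(x')<3\eta T$.

The part of $z$ generated by $J_b$ has length $|J_b|(v_{\vartheta_b}+o(1))+O(1)$, and its frames are within $o(1)$ of $m_{\vartheta_b}$. In each optimal $I_b$, discard the first index and the indices where $\chi=1$. Match as many of the others as possible with this part of $z$. At most $Q(x')+o(T)$ frames of either series are left over, and matched frames are within $2\eta+o(1)$. Hence $\mathrm{err}(\hat x,z)\le4\eta$ w.h.p. ∎

Part (b) needs an upper bound for slowly varying series.

**Lemma 5.** *Let $y^n_j$ be independent observations of arbitrary states, and fix $s_m\in(0,1)$ for each $m\in\mathcal A$. For every $\varepsilon>0$ there is $\kappa>0$ such that, w.h.p., every $x\in\mathcal A^T$ with at most $\kappa T$ constant pieces satisfies*

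$$\frac1N\sum_n\log Z(x,y^n)\le-\sum_i\log s_{x_i}+\frac1N\sum_{n,j}\max_{m\in\mathcal A}\mathbb E\log g_{s_m}(m,y^n_j)+\varepsilon T.$$

*Proof.* Put $X^n_j(m)=\log g_{s_m}(m,y^n_j)$. Split each alignment along the pieces of $x$, and bound the probability in (4) by one. Assign each row to the first piece that uses it. Shared rows contribute at most $\kappa T$ further bounded factors. Therefore

$$\log Z(x,y^n)\le-\sum_i\log s_{x_i}+\max_w\sum_jX^n_j(w_j)+\psi(\kappa)T.$$

Here $w$ ranges over the at most $e^{\psi(\kappa)T}$ series in $\mathcal A^T$ with at most $\kappa T$ pieces, and $\psi(\kappa)\to0$ as $\kappa\to0$.

The variables $X^n_j(m)$ are bounded above and have bounded second moments. The inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ therefore gives $\mathbb Ee^{t(X-\mathbb EX)}\le e^{Ct^2}$ for $t\ge0$. So

$$\Xi_n=\max_w\sum_j\big(X_j^n(w_j)-\mathbb EX_j^n(w_j)\big)$$

satisfies $\mathbb Ee^{t\Xi_n}\le e^{(\psi(\kappa)+Ct^2)T}$. By convexity, the average of the $\Xi_n$ satisfies the same bound. With $t=\varepsilon/(4C)$ and $\kappa$ small, that average is at most $\varepsilon T/2$ w.h.p. ∎

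For large $T$, every $x$ with $\mathrm{TV}(x)\le\kappa\delta T/2$ has a rounding with at most $\kappa T$ pieces. To see this, cut $x$ greedily into pieces that stay within $\delta$ of their first frame. Replace a piece by a net point nearest to that frame if the frame lies in $\mathcal X_{R+1}$, and by $\infty$ otherwise.

**Proof of (b).** Choose $R$ with $\mathbb E\log g_s(\infty,y)\le\min_\theta\lambda_\theta$. Choose $h$ so small that (5) and (6) give $\tilde\Phi(x')\ge F_T+c_1T$ for every rounding $x'$ of $\hat x$.

Apply Lemma 5 with $s_m\equiv s$ and $\varepsilon=c_1/2$. By the maximality of $m_\theta$, all series with at most $\kappa T$ pieces have $\tilde\Phi\le F_T+c_1T/2+o(T)$. Hence $\mathrm{TV}(\hat x)>\kappa\delta T/2$ w.h.p. ∎

## 4 Spatio-temporal barycenters

### 4.1 The critical temperature

**Gaussian noise.** A frame now consists of a shape $m^\circ$ in a compact metric space and a position $\bar m\in\mathbb R^d$. The cost is

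$$\Delta(m,y)=S(m^\circ,y^\circ)+\|\bar m-\bar y\|^2,$$

where $S\ge0$ is continuous and vanishes exactly on the diagonal. States are frames in a compact set. The observation $\theta+\xi$ is the translate of $\theta$ by $\xi\sim\mathcal N(0,\sigma^2I_d)$, with $\sigma>0$. Assumptions (A1)–(A3) hold.

With a single shape, this is standard Soft-DTW with additive noise. It also covers probability measures supported within a fixed distance of their mean, compared by $W_2^2$ or by the debiased Sinkhorn divergence with quadratic ground cost. Expanding the square splits both costs as above, with $m^\circ$ the centered measure. For the Sinkhorn divergence, $S$ is continuous, nonnegative and definite by Feydy et al. (2019).

We restore $\beta$ and put $a=\beta/(2\sigma^2)$. Define

$$t_l=s^l\Big(\frac a{a+l}\Big)^{d/2},\qquad v(a,s)=\frac s{1+s}+\sum_{l\ge1}t_l,\qquad \Gamma(a,s)=\sum_{l\ge0}t_l\,\frac{l+1-a}{l+a}.$$

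Let $a_0=\inf\{a>0:v(a,1)>1\}$, which is zero exactly when $d\le2$. Since $v$ increases in both arguments, for $a>a_0$ the equation $v(a,s)=1$ has a unique root $s(a)\in(0,1)$, and $s(a)$ decreases. Set

$$a_c=\inf\{a>a_0:\Gamma(a,s(a))\le0\},\qquad\beta_0=2a_0\sigma^2,\qquad\beta_c=2a_c\sigma^2 .$$

**Theorem 6.** *We have $2\sigma^2\le\beta_c<\infty$, and $\beta_c\sim d\sigma^2/\log3$ as $d\to\infty$. Moreover:*

*(i) If $\beta>\beta_c$, then on every admissible design, every near-barycenter satisfies $\mathrm{err}(\hat x,\theta)\to0$ in probability.*

*(ii) If $\beta_0<\beta<\beta_c$ or $\beta=0$, then on every admissible design there is $c>0$ such that every near-barycenter satisfies $\mathrm{TV}(\hat x)\ge cT$ w.h.p.*

*(iii) If $0<\beta<\beta_0$, then on some admissible design, an exact barycenter fails to satisfy $\mathrm{err}(\hat x,\theta)\to0$ in probability.*

Solving $v=1$ and $\Gamma=0$ numerically gives $\beta_c/\sigma^2\approx2.72,\ 2.69,\ 2.67$ for $d=1,2,3$.

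The key step is that, for Gaussian noise, the criterion holds globally as soon as it holds near $\theta$.

**Lemma 7.** *Let $0<s<1$. The frame $m_\theta=\theta$ maximizes $\mathbb E_\theta\log g_s(\cdot,y)$, and $v_\theta=v(a,s)$. Furthermore:*

1. *If $\Gamma(a,s)<0$, then $a>1$ and $G_\theta(m)<1$ for all $m\ne\theta$. If $\Gamma(a,s)>0$, then $G_\theta(m)>1$ for all small nonzero translates $m$ of $\theta$.*
2. *If $\Gamma(a,s)\le0$, then $\Gamma(a',s)<0$ for $a'>a$. If $\Gamma(a,s)<0$, then $\Gamma(a,s')<0$ for $s'<s$.*

*Proof.* A wrong shape strictly lowers $k$, so it suffices to consider translates $m$ of $\theta$. Then $\log g_s(m,y)$ decreases with $\|\bar m-\bar y\|$. Maximality follows because a centered isotropic Gaussian gives the most mass to the centered ball of any given radius. The formula for $v_\theta$ follows from $\mathbb E_\theta[(s\,k(\theta,y))^l]=t_l$.

*1.* Let $\rho=\|\bar m-\bar\theta\|^2/\beta$. Expanding $g_s$ as a geometric series and computing the Gaussian integrals gives

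$$G_\theta(m)-1=\sum_{l\ge0}s^l\,\mathbb E_\theta\Big[\frac{k(m,y)^{l+1}}{k(\theta,y)}-k(m,y)^l\Big]=\sum_{l\ge0}t_l\big(e^{-\alpha_l\rho}-e^{-\alpha'_l\rho}\big),$$

where

$$\alpha_l=\frac{(a-1)(l+1)}{a+l},\qquad\alpha'_l=\frac{al}{a+l},\qquad\alpha_l'-\alpha_l=\frac{l+1-a}{a+l}.$$

Thus $G_\theta(m)=1+\rho\,\Gamma+O(\rho^2)$, which settles the case $\Gamma>0$.

If $\Gamma<0$, some term of $\Gamma$ is negative, so $a>1$. Then $\alpha_l$ and $\alpha'_l$ increase in the real variable $l$, and they take a common value $\alpha_*$ at $l=a-1$. Hence $\alpha'_l\le\alpha_l\le\alpha_*$ for $l\le a-1$, and $\alpha_*\le\alpha_l\le\alpha'_l$ for $l\ge a-1$. In both cases,

$$e^{-\alpha_l\rho}-e^{-\alpha_l'\rho}=\rho\int_{\alpha_l}^{\alpha'_l}e^{-u\rho}\,du\le\rho\,e^{-\alpha_*\rho}(\alpha_l'-\alpha_l).$$

Summing gives $G_\theta(m)-1\le\rho\,e^{-\alpha_*\rho}\,\Gamma<0$ for $\rho>0$.

*2.* The variable $X=\|\xi\|^2/\beta$ has a Gamma law with shape $d/2$ and rate $a$. With $u=se^{-X}$, we have $\mathbb E[Xu^l]=t_l\,d/(2(a+l))$. Therefore

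$$\Gamma(a,s)=\sum_{l\ge0}t_l\Big(\frac{2l+1}{a+l}-1\Big)=\mathbb E\Big[\frac1{1-u}\Big(\frac{2X}d\cdot\frac{1+u}{1-u}-1\Big)\Big].$$

Writing $Y=X+\log(1/s)$, we have $X\frac{1+u}{1-u}=\frac XY\cdot Y\coth\frac Y2$, a product of increasing functions of $X$. So the integrand changes sign once, from negative to positive, at some $X_0$. Replacing $a$ by $a'$ multiplies the density by a positive multiple of $e^{-(a'-a)(X-X_0)}$. This factor enlarges the negative part and shrinks the positive part, which proves the first implication.

The coefficients of $\Gamma$ as a power series in $s$ change sign once, at $l=a-1$. Hence $\Gamma(a,s')\le(s'/s)^{a-1}\Gamma(a,s)$ for $s'<s$. ∎

**Parking.** Any $O(L)$ copies of a fixed translate of $\theta$ can be aligned with order $\sqrt L$ observations of $\theta$ at expected cost $o(L)$. It suffices to put all horizontal steps in the row closest to that translate.

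Let $\lambda(s)=\mathbb E_\theta\log g_s(\theta,y)$ and $v_c=v(a,1)\le\infty$. For $0<u<v_c$, define $s_u$ by $v(a,s_u)=u$, and let $F(u)=\lambda(s_u)-u\log s_u$. Then $F'(u)=-\log s_u>0$. If $v_c<\infty$, then $\lambda(1)<\infty$, and we extend $F$ continuously by $F(u)=\lambda(1)$ for $u\ge v_c$.

Let $M/L\to u$. Apply Lemma 2 with $\nu=\lfloor\sqrt L\rfloor-1$ at a speed slightly below $\min(u,v_c)$, and park the remaining columns on the remaining rows. This gives

$$\mathbb E\log Z(\theta^M,y_{[L]})\ge LF(u)-o(L).\tag{9}$$

When $\beta<\beta_0$ we have $v_c<1$, so a positive fraction of the columns can be parked on one row at no loss. This is the analogue of Bose–Einstein condensation, and it causes (iii).

**Proof of Theorem 6.** As $a\to\infty$, we have $s(a)\to\sqrt2-1$ and $\Gamma(a,s(a))\to-1/(2-\sqrt2)$. Hence $a_c<\infty$. Also $a_c\ge1$, because $\Gamma>0$ for $a\le1$. By Lemma 7, $\Gamma(a,s(a))$ is positive for $a_0<a<a_c$ and negative for $a>a_c$.

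Now fix $\varkappa>0$, take $a=d/(2\varkappa)$, and let $d\to\infty$. Then $(a/(a+l))^{d/2}$ decreases to $e^{-\varkappa l}$. By dominated convergence,

$$v(a,1)\to\frac12+\frac1{e^\varkappa-1},\qquad\Gamma(a,s)\to-\sum_{l\ge0}s^le^{-\varkappa l}\ \text{ uniformly in }s .$$

So eventually $a<a_c$ if $\varkappa>\log3$, and $a\ge a_c$ if $\varkappa<\log3$. This proves $\beta_c\sim d\sigma^2/\log 3$.

*The case $\beta>\beta_0$.* The pair $(s(a),\,m_\theta=\theta)$ is a calibration with $v_\theta\equiv1$, so $z=\theta$. The integrability condition of Theorem 4(a) is $a>1$, and (i) follows from Lemma 7.

If $\beta<\beta_c$, translation invariance makes Proposition 3 hold for every $\theta$ with the same constants. The proof of Theorem 4(b) then applies with $\mathcal U=\Theta$ and gives (ii).

*The case $\beta=0$.* Replace $\log Z$ by $-\mathrm{dtw}$. Inequality (3) still holds. Since every row is visited, so does Lemma 5, with $-\Delta$ in place of $\log g$ and no $\log s$ term. Thus, w.h.p., all series with small enough $\mathrm{TV}/T$ have loss at least $(d\sigma^2-\varepsilon)T$.

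It remains to find a better word for the competitor. Let $e$ be a unit vector, $b>0$ and $P=\lfloor(L-\sqrt L)/3\rfloor$. Take $P$ copies of the pair $(\theta+be,\theta-be)$, followed by $\theta^{L-2P}$. Align each pair with three rows, giving the middle row to the nearer frame, and park the rest. The expected cost is at most

$$P\big(3d\sigma^2+3b^2-2b\,\mathbb E|\langle\xi,e\rangle|\big)+o(L)\le(d\sigma^2-c)L$$

for small $b$ and large $L$. We conclude as in Theorem 4(b).

*The case $0<\beta<\beta_0$.* Since $v_c<1$, we can choose $0<u<u'<v_c$ with $1-u'\ge v_c(1-u)$. Put $\gamma=F(u')-F(u)>0$.

Use a single shape. Let the template be at position $0$ for $\lfloor uT\rfloor$ frames and at $\Lambda e$ afterwards, with $\Lambda$ chosen below. Let $x^\circ$ be the same series with $u'$ in place of $u$. Take $T$ unwarped recordings, with objective $\Phi_1$. Add $N'$ recordings with $\varphi_n\equiv1$, with objective $\Phi_2$. The design is admissible if $N'=o(T)$.

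If $N'\to\infty$, then (9), parking and Chebyshev's inequality give

$$\Phi_1(x^\circ)\ge\lambda(1)T-o_P(T),\qquad\Phi_2(x^\circ)\ge F(u')T-o_P(T).$$

We may assume that an exact barycenter of the unwarped recordings alone converges to $\theta$, since otherwise we are done. By (2), it has $\mathrm{TV}=o_P(T)$. Then (6) and Lemma 5, with all $s_m$ close to $1$, give $\max\Phi_1\le\lambda(1)T+o_P(T)$. We can therefore choose $N'\to\infty$ with $N'=o(T)$ and

$$\max\Phi_1-\Phi_1(x^\circ)=o_P(N').$$

Next fix $s'<1$ with $|\log s'|\le\gamma/10$. Apply Lemma 5 to $\Phi_2$, with $s_m=s_u$ when $\|\bar m\|\le\Lambda/2$ and $s_m=s'$ otherwise. For large $\Lambda$ and $R$, the maximum in the lemma is at most $\lambda(s_u)$, because $\log g_{s'}\le\log\frac2{1-s'}-\Delta/\beta$.

If $\mathrm{err}(x,\theta)<\eta$, a rounding of $x$ has at most $(u+\eta)T$ frames of the first kind, and (2) bounds $\mathrm{TV}(x)$. Choose $h$, $\varepsilon$ and then $\eta$ small. W.h.p., all such $x$ satisfy $\Phi_2(x)\le(F(u)+\gamma/3)T$, and hence

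$$T\big(\Phi_1(x)-\Phi_1(x^\circ)\big)+N'\big(\Phi_2(x)-\Phi_2(x^\circ)\big)\le o_P(N'T)-\gamma N'T/2<0.$$

So no such $x$ is a barycenter. ∎

### 4.2 Large time shifts

Admissible warps skip $o(T)$ time points on average. For well-separated events, we can allow warps of order $T$.

Fix states $\vartheta_1,\dots,\vartheta_B$ and a finite set $\mathcal T$ of positive probability vectors in $\mathbb R^B$. Recording $n$ has a type $\tau^n\in\mathcal T$. It visits the states in order and spends $\tau^n_bT+O(1)$ frames in state $b$, with the Gaussian noise of Section 4.1. Assume that $N\to\infty$ and that the type frequencies converge to weights $w_\tau$.

Suppose that some $\bar s<1$ satisfies

$$\Gamma(a,\bar s)<0,\qquad v(a,\bar s)\ge1/\min_{\tau,b}\tau_b .$$

This holds whenever $\beta/\sigma^2$ is large enough, since $v\to2s/(1-s^2)$ and $\Gamma\to-1/(1-s)$ as $a\to\infty$.

**Theorem 8.** *Suppose that the squared distances between the positions of the $\vartheta_b$ are at least $\frac{4a\beta}{a-1}\log\frac8{1-\bar s}$. There is a unique positive probability vector $\mu$ such that*

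$$\sum_\tau w_\tau\log s_{\mu_b/\tau_b}\quad\text{does not depend on }b.\tag{10}$$

*Let $z$ be the series that spends $\mu_bT+O(1)$ frames at each $\vartheta_b$, in order. Then every near-barycenter satisfies $\mathrm{err}(\hat x,z)\to0$ in probability.*

As $\sigma^2/\beta\to0$, we have $-\log s_u\to\operatorname{arsinh}(1/u)$. In that limit, (10) says that $\sum_\tau w_\tau\operatorname{arsinh}(\tau_b/\mu_b)$ is the same for all events. This is the rule by which Soft-DTW averages durations.

*Proof.* For each $b$, the sum in (10) increases strictly and continuously from $-\infty$ as $\mu_b$ runs over $(0,1]$. Raising the common value until $\sum_b\mu_b=1$ gives existence and uniqueness. Call that value $\zeta$, and write $s_{\tau b}=s_{\mu_b/\tau_b}\le\bar s$.

Applying (9) to $z$ gives the first bound in (5), with

$$F_T=T\sum_{\tau,b}w_\tau\tau_b\lambda(s_{\tau b})-\zeta T .$$

We follow the proof of Theorem 4(a), normalizing block $b$ of a recording of type $\tau$ by $g_{s_{\tau b}}(\vartheta_b,\cdot)$. By Lemma 7, (7) holds for all pairs $(\tau,b)$ with a common small $t$. Let $b(m)$ index a state whose position is nearest to that of $m$, and put $b(\infty)=1$.

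We claim that (7) remains true when the second argument of $H$ is built from $s_{\tau\,b(m)}$ instead of $s_{\tau b}$. Only the case $b(m)\ne b$ needs checking. There $\bar m$ is at least half the minimal separation away from $\bar\vartheta_b$. With $r_0=(1+\bar s)/2$, it follows that

$$H_{\vartheta_b}(m,r_0)\le\frac2{1-r_0}\,\mathbb E_{\vartheta_b}\frac{k(m,y)}{k(\vartheta_b,y)}=\frac4{1-\bar s}\exp\Big(-\frac{a-1}{a\beta}\|\bar m-\bar\vartheta_b\|^2\Big)\le\frac12 .$$

The bound $1/2$ also holds for $m=\infty$ when $R$ is large. Since $H$ increases in $r$, the claim holds for small $t$.

Consequently, (8) holds with the factor $s^{|x|}$ in $W$ replaced by $\prod_is_{\tau\,b(x_i)}$. This product does not depend on the alignment, and by (10),

$$\frac1N\sum_n\sum_{i\le T}\log s_{\tau^n\,b(x_i)}=\zeta T+o(T)$$

uniformly in $x$. So again $\frac1N\sum_n\log W(x,y^n)=\Phi(x)-F_T+o_P(T)$. In every recording, the speed of block $b$ times its number of rows is $\mu_bT+O(1)$. The rest of the proof is unchanged, with $\mu_bT$ in place of $v_{\vartheta_b}|J_b|$ in $Q$. ∎

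## 5 Conclusion

Whether a Soft-DTW barycenter removes noise or fits it is decided by an inequality on one frame. For Gaussian noise, this gives an explicit temperature above which the barycenter recovers the template and below which it is inconsistent. Hard DTW averaging is inconsistent at every positive noise level.

The results concern global minimizers and near-minimizers, with noise that is independent across frames. They do not cover the two boundary temperatures $\beta_0$ and $\beta_c$, or warps of order $T$ beyond Theorem 8. For the unbalanced OT cost, Theorem 4 gives the criterion whenever a calibration exists, but we have no closed form for the threshold.
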